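# Convergence orders of the multicriteria external penalty method with power penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the speed of the multicriteria external penalty method of Fukuda, Graña Drummond and Raupp. The auxiliary function is the maximum, and each of the $m$ objectives is penalized by the $\beta$-th powers of some of the constraint violations. Consider a linear problem whose scalarization has a nonempty bounded solution set. Either the classical scalar estimate holds, or the error in the optimal value has exact order $\rho^{-\theta}$, where $\rho$ is the penalty parameter and $\theta$ is one of the first $m-1$ partial sums of $\beta^{-1}+\beta^{-2}+\cdots$. For $\beta\ge2$ and smooth problems satisfying a constraint qualification and the second-order sufficient condition at every multiplier, exactly $m-1$ further exponents appear. For quadratic penalties the list is $1/2,\,2/3,\,3/4,\,6/7,\,7/8,\dots$. All these exponents occur, and a combinatorial rule identifies the right one.

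We also consider the iterates for such linear problems, with quadratic penalties, at most one constraint per objective and uniquely solvable subproblems. For $m\ge5$, the worst exponent for their distance to the limit lies between $3^{-m}$ and $2^{4-m}$.

**Keywords:** Constrained multiobjective optimization, external penalty method, convergence order, lower bounds.

**AMS subject classifications:** 90C29, 90C30, 90C31.

## 1 Introduction

External penalty methods, which go back to Zangwill [19] among others, remove the constraints of a problem at the price of a parameter $\rho$ that tends to infinity. For a single objective, it is well understood how large $\rho$ must be. Under standard assumptions, the quadratic penalty has error $O(1/\rho)$ [13], and the penalty with exponent $\beta>1$ has error $O(\rho^{-1/(\beta-1)})$; see [2] for power penalties. For $\beta=1$, a finite parameter suffices [5].

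For multiobjective problems, White [18] added one and the same penalty term to all objectives. Fukuda, Graña Drummond and Raupp [7] proposed a more flexible procedure, the *multicriteria external penalty method* (MEPM). It minimizes $\Phi(f(x)+\rho P(x))$, where $\Phi$ is a monotonic auxiliary function and the components of $P$ may differ. Their basic auxiliary function is the maximum, and their first example of a penalty assigns each constraint to a different objective. They prove that accumulation points are weak Pareto or Pareto optimal under hypotheses like the scalar ones. They state no rate, although their proof bounds the constraint violation by $O(\rho^{-1/\beta})$ along convergent subsequences.

Later work includes a barrier version of the method [8], vector-valued penalty parameters for scalar problems [6], and complexity bounds for Pareto stationarity of another penalty algorithm [20]. We know of no earlier determination of the convergence order of MEPM.

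Here we show that the analogy with the scalar method does not extend to rates, and we find what replaces them. Let $\Phi$ be the maximum, and put

$$\theta_d:=\frac1\beta+\dots+\frac1{\beta^d},\qquad \eta_d:=\frac{2\theta_d}{2-\beta^{-d}},\qquad \theta_\infty:=\frac1{\beta-1}.$$

We attach to the problem and the penalty a *depth* $d\in\{1,\dots,m-1,\infty\}$, which is read from the supports of the Lagrange multipliers. The results are the following.

1. For linear problems whose scalarization has a nonempty bounded solution set, finite depth $d$ gives exactly the order $\theta_d$ for the optimal value. Infinite depth gives the classical estimate.
2. For $\beta\ge2$ and smooth problems satisfying a constraint qualification and the second-order sufficient condition at every multiplier, the same holds, except that $\eta_d$ may replace $\theta_d$. An explicit test decides between them. The iterates converge with order at least $1/(2\beta-1)$, and this bound is attained.
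3. For the linear problems of item 1, take $\beta=2$, at most one constraint per objective and uniquely solvable subproblems. The iterates then converge with order at least $3^{-m}$. For each $m\ge5$ there is an example with order exactly $2^{4-m}$. With eleven objectives, its iterates stay at distance more than $1/2$ from their limit for all $4^{11}\le\rho<2^{1280}$.

Several ingredients have precedents. Repeated square roots and nested index sets govern error bounds for singular convex quadratic systems (Wang and Pang [17]) and for linear matrix inequalities (Sturm [16]). Reading exponents from a monotone recursion is in the spirit of tropical methods [1]. Bounding a rate through an algebraic degree follows Basu and Mohammad-Nezhad [3], who did so for the semidefinite central path; see also [12]. In our examples, by contrast with those singular systems, the constraints are linearly independent sign conditions. The slow convergence is created by their assignment to the objectives.

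Section 2 fixes the setting, and Section 3 introduces the depth, with examples. Section 4 proves items 1 and 2, and Section 5 proves item 3. Section 6 treats other auxiliary functions and shows that two of the hypotheses are needed. Section 7 lists what remains open.

## 2 The problem and the penalty functions

Given $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^q$, we consider

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in D:=\{x\in\mathbb R^n: g(x)\le0\}. \tag{1}$$

Write $M:=\{1,\dots,m\}$ and $a_+:=\max\{a,0\}$. We use the penalty functions

$$P_i(x):=\sum_{l=1}^q w_{il}\,g_l(x)_+^{\beta},\qquad i\in M, \tag{2}$$

where $\beta\ge1$, $w_{il}\ge0$, and each set $I_l:=\{i: w_{il}>0\}$ is nonempty. We say that objective $i$ *carries* constraint $l$ if $i\in I_l$. An equation $h(x)=0$ is entered as the pair $h\le0$, $-h\le0$, with equal weights. Thus (2) includes all the penalties of [7, Example 2.2].

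Until Section 6, the auxiliary function is $\Phi(u)=\max_i u_i$. The functions $\max_i\{u_i+\omega_i\}$, used in [7] to move along the Pareto frontier, are covered by shifting $f$. The method computes

$$x_\rho\in\operatorname*{argmin}_{x\in V}F_\rho(x),\qquad F_\rho(x):=\max_{i\in M}\{f_i(x)+\rho P_i(x)\}, \tag{3}$$

along a sequence of parameters $\rho\to\infty$. Here $V=\mathbb R^n$ in the global version, and $V$ is compact in the local one.

Let $S$ be the set of minimizers of $\Phi\circ f$ in $D\cap V$. After subtracting a common constant from the objectives, we assume that the minimal value is $0$. The errors in the penalized and unpenalized values are

$$\delta_\rho:=-F_\rho(x_\rho),\qquad \varepsilon_\rho:=-\max_{i\in M}f_i(x_\rho).$$

They satisfy $0\le\delta_\rho\le\varepsilon_\rho$.

We write $a\lesssim b$ if $a\le Cb$ for all large $\rho$, with $C$ independent of $\rho$ and of the choice of $x_\rho$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. The positive constants $c$ and $C$ may change from line to line.

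**Definition 2.1.** *The method has order $\theta$ if $\delta_\rho\asymp\varepsilon_\rho\asymp\rho^{-\theta}$.*

### 2.1 Assumptions on the problem

For $\bar x\in S$, let $A:=\{i: f_i(\bar x)=0\}$ and $B:=\{l: g_l(\bar x)=0\}$. A *multiplier* is a pair $(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^q_+$, with $\lambda$ supported in $A$ and $\mu$ in $B$, such that

$$\sum_i\lambda_i=1,\qquad \sum_i\lambda_i\nabla f_i(\bar x)+\sum_l\mu_l\nabla g_l(\bar x)=0.$$

The multipliers form a polyhedron $\Lambda$, whose finite set of vertices we call $E$. Every multiplier is a convex combination of vertices plus a vector $(0,\mu')$ with $\mu'\ge0$. The critical cone is

$$\mathcal C:=\{z:\langle\nabla f_i(\bar x),z\rangle\le0\ (i\in A),\quad \langle\nabla g_l(\bar x),z\rangle\le0\ (l\in B)\}.$$

We work under either of two hypotheses.

**(H1) Linear problems.** The maps $f$ and $g$ are affine, $V=\mathbb R^n$, $\beta\ge1$, and $S$ is nonempty and bounded.

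**(H2) Smooth problems.** The maps $f$ and $g$ are $C^2$, $\beta\ge2$, $V$ is a compact neighborhood of $\bar x$, and $S=\{\bar x\}$. Moreover:

- either $g$ is affine, or the Mangasarian–Fromovitz condition holds at $\bar x$, with the pairs $\pm h\le0$ read as equations;
- for every $(\lambda,\mu)\in\Lambda$, the Hessian $H$ of $\langle\lambda,f\rangle+\langle\mu,g\rangle$ at $\bar x$ satisfies $\langle z,Hz\rangle>0$ for all $z\in\mathcal C\setminus\{0\}$.

The last requirement is the second-order sufficient condition in the form used by Robinson [15]. No convexity or strict complementarity is assumed in (H2). Under both hypotheses, $\Lambda\ne\emptyset$.

Under (H1), $\Lambda$ is the dual solution set of a linear program, so it does not depend on $\bar x\in S$. By the Goldman–Tucker strict complementarity theorem [9], we can and do choose $\bar x$ so that some multiplier has $\lambda_i>0$ for all $i\in A$.

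We use two classical error bounds. By Hoffman's theorem [11], the distance to the solution set of a consistent system of linear inequalities is at most $C$ times the violation, where $C$ depends only on the matrix. Also, under (H2),

$$\operatorname{dist}\big(x,\{x': g(x')\le t\}\big)\le C\,\|(g(x)-t)_+\| \tag{4}$$

for all $x$ near $\bar x$ and all small $t\in\mathbb R^q_+$. For affine $g$ this is Hoffman's bound. Otherwise it is Robinson's stability theorem [14]; for an equation, take as right-hand side the point nearest to $h(x)$ in the interval allowed by $t$.

## 3 The depth of a penalty function

An objective with a small slack cannot absorb much penalty, so the constraints that it carries are nearly satisfied. If these include all the constraints used by a multiplier, then the objectives used by that multiplier have an even smaller slack. The next definition counts how often this reasoning can be repeated.

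**Definition 3.1.** *A set $J\subseteq M$ covers a multiplier $(\lambda,\mu)$ if $I_l\cap J\neq\emptyset$ whenever $\mu_l>0$. Let*

$$T(J):=\{i\in M:\lambda_i>0\text{ for some multiplier }(\lambda,\mu)\text{ covered by }J\}.$$

*The depth is $d:=\sup\{j\ge0: T^j(M)\neq\emptyset\}$, where $T^j$ is the $j$-th iterate of $T$.*

The multipliers covered by $J$ form a face of $\Lambda$. Hence it suffices to consider multipliers in $E$, and $T(J)$ can be computed by $m$ linear programs.

The map $T$ preserves inclusions, and $M$ covers every multiplier. Therefore $T(M)\neq\emptyset$ and

$$M\supseteq A\supseteq T(M)\supseteq T(A)\supseteq T^2(M)\supseteq T^2(A)\supseteq\cdots. \tag{5}$$

If $d$ is finite, the sets $T^j(M)$ decrease strictly until they are empty, so $1\le d\le m-1$. If $d=\infty$, they stabilize at a nonempty set $J=T(J)$.

Under (H1), our choice of $\bar x$ gives $A=T(M)$. In that case $T^d(A)=\emptyset$ whenever $d$ is finite.

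### 3.1 Examples

In both examples $m\ge2$, the constraints are $x_l\le0$ for $l=1,\dots,m-1$, and

$$P(x)=\big((x_1)_+^\beta,\dots,(x_{m-1})_+^\beta,\,0\big)^\top. \tag{6}$$

This is the first penalty function of [7, Example 2.2].

**Example 3.2.** For $x\in\mathbb R^{m-1}$, let

$$f_1(x):=x_1+\dots+x_{m-1}-1,\qquad f_i(x):=-x_{i-1}\quad(i=2,\dots,m).$$

Then $S=\{0\}$, $A=\{2,\dots,m\}$ and $\mathcal C=\{0\}$. So (H1) holds, and (H2) holds for the local version when $\beta\ge2$. The multipliers are the probability vectors $\lambda$ with $\lambda_1=0$, together with $\mu_{i-1}=\lambda_i$. Consequently,

$$T(J)=\{i\in M: i-1\in J\}.$$

Thus $d=m-1$ and $T^d(A)=\emptyset$.

**Example 3.3.** For $x=(x_0,\dots,x_{m-1})\in\mathbb R^m$, let

$$f_i(x):=\|x\|^2-x_{i-1}\qquad(i\in M).$$

On $D$ we have $f_m(x)\ge\|x\|^2$, so $S=\{0\}$ and $A=M$. The multipliers and the map $T$ are those of Example 3.2. Each Hessian $H$ is twice the identity, so (H2) holds for the local version when $\beta\ge2$. Now $d=m-1$ and $T^d(A)=\{m\}$.

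## 4 Convergence analysis

To treat both hypotheses together, set $\chi:=0$ under (H1) and $\chi:=1$ under (H2). The first lemma gives inequalities satisfied by the slacks and violations of an iterate.

**Lemma 4.1.** *Assume (H1) or (H2). For large $\rho$, problem (3) has solutions, and they lie in a fixed bounded set. Under (H2), they tend to $\bar x$. Put*

$$s:=-f(x_\rho),\qquad t:=g(x_\rho)_+,\qquad r:=\|x_\rho-\bar x\|.$$

1. *We have $\varepsilon_\rho=\min_i s_i$ and $\|s\|\lesssim1$. Moreover, $s_i\lesssim r$ for $i\in A$, and $t_l\lesssim(s_i/\rho)^{1/\beta}$ for $i\in I_l$.*
2. *For large $\rho$ and all $(\lambda,\mu)\in E$,*
$$\langle\lambda,s\rangle+\chi c\,r^2\le\langle\mu,t\rangle+\chi C\rho^{-2/\beta}. \tag{7}$$

*Proof.* The closed sets $\{x\in V:F_\rho(x)\le0\}$ decrease with $\rho$, and their intersection is $S$. Under (H2) they are compact, so they shrink to $\bar x$. Under (H1), take a sphere that encloses $S$ without meeting it. By compactness, the sets eventually miss this sphere. Being convex, they then lie inside it. This proves the first assertions.

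Item 1 follows from the Lipschitz continuity of $f$ on bounded sets and from $\rho P_i(x_\rho)\le s_i$. In particular, $\|t\|\lesssim\rho^{-1/\beta}$.

For item 2, let $L:=\langle\lambda,f\rangle+\langle\mu,g\rangle$. Then $L(\bar x)=0$, $\nabla L(\bar x)=0$ and

$$L(x_\rho)\le\langle\mu,t\rangle-\langle\lambda,s\rangle.$$

Under (H1), $L$ vanishes identically, and (7) follows.

Under (H2), homogeneity and compactness of the unit sphere give

$$\langle z,Hz\rangle\ge c\|z\|^2-C\operatorname{dist}(z,\mathcal C)^2\qquad\text{for all }z.$$

Take $z=x_\rho-\bar x$. By Taylor's formula, $\langle\nabla f_i(\bar x),z\rangle\le Cr^2$ for $i\in A$, and $\langle\nabla g_l(\bar x),z\rangle\le t_l+Cr^2$ for $l\in B$. Hoffman's bound yields $\operatorname{dist}(z,\mathcal C)\lesssim\rho^{-1/\beta}+r^2$. Since $r\to0$, we get

$$L(x_\rho)=\tfrac12\langle z,Hz\rangle+o(r^2)\ge cr^2-C\rho^{-2/\beta}.$$

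As $E$ is finite, the constants can be chosen uniformly. □

The second lemma is an approximate converse. It produces a point with prescribed slacks and violations.

**Lemma 4.2.** *Assume (H1) or (H2). Let $\sigma\in\mathbb R^A_+$ and $t\in\mathbb R^q_+$ be sufficiently small, and suppose that*

$$\sum_{i\in A}\lambda_i\sigma_i\le\langle\mu,t\rangle\qquad\text{for all }(\lambda,\mu)\in E. \tag{8}$$

*Then there is $x\in V$ such that*

$$\|x-\bar x\|\le C\|\sigma\|,\qquad g(x)\le t,\qquad f_i(x)\le-\sigma_i+\chi C\|\sigma\|^2\quad(i\in A),$$

*where $C$ does not depend on $\sigma$ or $t$.*

*Proof.* Since $t\ge0$, inequality (8) extends to all of $\Lambda$. It is also trivially true when $\lambda=0$ and $\mu\ge0$. By Farkas' lemma, the system

$$\langle\nabla f_i(\bar x),z\rangle\le-\sigma_i\ (i\in A),\qquad \langle\nabla g_l(\bar x),z\rangle\le t_l\ (l\in B)$$

is consistent. Hoffman's bound at $z=0$ gives a solution with $\|z\|\le C\|\sigma\|$. The constraints outside $B$ remain negative at $\bar x+z$.

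Under (H1), take $x=\bar x+z$. Under (H2), the point $\bar x+z$ violates $g\le t$ by $O(\|\sigma\|^2)$. By (4), a correction of that size restores $g\le t$, and Taylor's formula gives the bound on $f_i$. □

We can now determine the order.

**Theorem 4.3.** *Assume (H1) or (H2), and let $d$ be the depth.*

1. *If $d<\infty$ and $T^d(A)=\emptyset$, the method has order $\theta_d$. Under (H1), this covers every case of finite depth.*
2. *If $d<\infty$ and $T^d(A)\ne\emptyset$, the method has order $\eta_d$.*
3. *If $d=\infty$ and $\beta>1$, then $\varepsilon_\rho\lesssim\rho^{-\theta_\infty}$. If, in addition, no multiplier has $\mu=0$, the method has order $\theta_\infty$.*
4. *If $d=\infty$ and $\beta=1$, then $\delta_\rho=\varepsilon_\rho=0$ for all large $\rho$.*

*Proof.* We will use the following relations, valid for $\beta\ge2$ and finite $d$:

$$\eta_d=\theta_d+\beta^{-d}\eta_d/2,\qquad \theta_d<\eta_d<\theta_\infty\le2/\beta. \tag{9}$$

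*Upper bounds.* With the notation of Lemma 4.1, let $s_J:=\max_{i\in J}s_i$ for nonempty $J$. If $i\in T(J)$, choose a vertex covered by $J$ with $\lambda_i>0$. Every $l$ with $\mu_l>0$ satisfies $t_l\lesssim(s_J/\rho)^{1/\beta}$. So, when $T(J)\ne\emptyset$, inequality (7) gives

$$s_{T(J)}+\chi r^2\lesssim(s_J/\rho)^{1/\beta}+\chi\rho^{-2/\beta}. \tag{10}$$

The $j$-th iterate of the increasing map $a\mapsto(a/\rho)^{1/\beta}$ is $a\mapsto a^{\beta^{-j}}\rho^{-\theta_j}$. Under (H2), this map fixes $\rho^{-\theta_\infty}$, which is at least $\rho^{-2/\beta}$. Hence the last term of (10) is absorbed at every step if we start from $a\ge\rho^{-\theta_\infty}$.

Let $d<\infty$. Suppose that $J\in\{M,A\}$, $T^d(J)\neq\emptyset$ and $s_J\lesssim a$, with $a\ge\rho^{-\theta_\infty}$ under (H2). Applying (10) $d$ times along (5), we obtain

$$\varepsilon_\rho+\chi r^2\le s_{T^d(J)}+\chi r^2\lesssim a^{\beta^{-d}}\rho^{-\theta_d}. \tag{11}$$

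For item 1, take $J=M$ and $a=1$.

For item 2, which only arises under (H2), take $J=A$ and $a=\max\{r,\rho^{-\eta_d/2}\}$. If $a=r$, then (11) gives $r^{2-\beta^{-d}}\lesssim\rho^{-\theta_d}$. So $a\lesssim\rho^{-\eta_d/2}$ in either case. Now (11) and (9) yield $\varepsilon_\rho\lesssim\rho^{-\eta_d}$.

If $d=\infty$, apply (10) to a nonempty set $J=T(J)$. For $\beta>1$ we get $s_J\lesssim\rho^{-\theta_\infty}$. For $\beta=1$ we get $s_J\lesssim s_J/\rho$, so eventually $s_J=0$. This proves item 4 and the upper bound in item 3.

*A construction for finite depth.* Consider any chain

$$M=K_0\supseteq K_1\supseteq\dots\supseteq K_{d+1}=\emptyset\qquad\text{with}\qquad T(K_j)\subseteq K_{j+1}\quad(0\le j\le d).$$

We say that $i$ has *level* $j$ if $i\in K_j\setminus K_{j+1}$.

Choose $c_0>0$ such that $c_0^\beta\sum_l w_{il}\le1/2$ for all $i$. Choose $c_1>0$ such that $c_1\le c_0\mu_l$ for every positive entry $\mu_l$ of a vertex. Fix $a_0>0$ such that $f_i\le-a_0$ near $\bar x$ for all $i\notin A$. Given $0<a\le a_0$, define

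$$b_0:=a,\qquad b_{j+1}:=c_1(b_j/\rho)^{1/\beta}.$$

Suppose that $b_1\le b_0$, so that the $b_j$ are nonincreasing. Put

$$\sigma_i:=b_j\ \text{ if $i$ has level $j$},\qquad t_l:=c_0\min_{i\in I_l}(\sigma_i/\rho)^{1/\beta}.$$

We claim that (8) holds. Given $(\lambda,\mu)\in E$, let $j$ be the least level in the support of $\lambda$. This support lies in $T(M)\subseteq K_1$, so $j\ge1$. It contains an index outside $K_{j+1}$, hence outside $T(K_j)$. Therefore $K_j$ does not cover $(\lambda,\mu)$. So some $l$ with $\mu_l>0$ is carried only by objectives of level at most $j-1$, and

$$\langle\mu,t\rangle\ge c_1(b_{j-1}/\rho)^{1/\beta}=b_j\ge\langle\lambda,\sigma\rangle.$$

This proves the claim.

If $t$ and the restriction $\sigma|_A$ are small, Lemma 4.2 provides a point $x$ near $\bar x$. The choice of $c_0$ gives $\rho P_i(x)\le\sigma_i/2$ for all $i$. For $i\notin A$, we get $f_i(x)+\rho P_i(x)\le-a_0+a/2\le-b_d/2$. For $i\in A$, the same quantity is at most $-b_d/2+\chi C\|\sigma|_A\|^2$. Hence

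$$\delta_\rho\ge c\,a^{\beta^{-d}}\rho^{-\theta_d}-\chi C\|\sigma|_A\|^2, \tag{12}$$

with constants independent of $a$.

*Lower bounds.* For item 1, take $K_j:=T^{j-1}(A)$ for $j\ge1$, and $a:=a_0$. Both $\|t\|$ and $\|\sigma|_A\|$ are $O(\rho^{-1/\beta})$, and $b_1\le b_0$ for large $\rho$. By (9), the last term of (12) is zero or $o(\rho^{-\theta_d})$. Thus $\delta_\rho\gtrsim\rho^{-\theta_d}$.

For item 2, take $K_j:=T^j(M)$ and $a:=\kappa\rho^{-\eta_d/2}$, with $\kappa>0$ fixed. Since $\eta_d/2<\theta_\infty$, we have $b_1\le b_0$ for large $\rho$. Also, $t\to0$ and $\|\sigma|_A\|\le Ca$. By (12) and (9),

$$\delta_\rho\ge\big(c\kappa^{\beta^{-d}}-C\kappa^2\big)\rho^{-\eta_d}.$$

The coefficient is positive for small $\kappa$.

For item 3, suppose that no multiplier has $\mu=0$. By Gordan's theorem, there is $z$ with $\langle\nabla f_i(\bar x),z\rangle\le-2$ for all $i\in A$. Then

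$$F_\rho(\bar x+\alpha z)\le-\alpha+C\rho\alpha^\beta$$

for small $\alpha>0$. Taking $\alpha=\kappa\rho^{-\theta_\infty}$ with small $\kappa$ completes the proof. □

**Corollary 4.4.** *Fix $m\ge2$ and $\beta$. The orders that occur with finite depth are exactly $\theta_1,\dots,\theta_{m-1}$ under (H1). Under (H2), they are exactly*

$$\theta_1<\eta_1<\theta_2<\eta_2<\dots<\theta_{m-1}<\eta_{m-1}.$$

*Proof.* Theorem 4.3 excludes other values. To obtain $\theta_d$ or $\eta_d$, take Example 3.2 or 3.3 with $d+1$ objectives, and repeat the last objective, without penalty, until there are $m$. This changes neither the depth nor $F_\rho$. The ordering follows from (9), since $\beta^{-d}\eta_d/2<\beta^{-d-1}$. □

For quadratic penalties,

$$\theta_d=1-\frac1{2^d},\qquad \eta_d=1-\frac1{2^{d+1}-1}.$$

For $\beta=1$ we have $\theta_d=d$. On a linear problem of finite depth, this penalty is therefore never exact.

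### 4.1 The iterates for smooth problems

The next result gives a sharp rate, under (H2), for the convergence of the iterates in [7, Theorem 5.3]. For $\beta=2$ the exponent is $1/3$.

**Theorem 4.5.** *Under (H2),*

$$\|x_\rho-\bar x\|\lesssim\rho^{-1/(2\beta-1)}.$$

*If $d=1$ and $T(A)\neq\emptyset$, as in Example 3.3 with $m=2$, then $\|x_\rho-\bar x\|\asymp\rho^{-1/(2\beta-1)}$.*

*Proof.* Let $s,t,r$ be as in Lemma 4.1, and put $\psi(t):=\min_{(\lambda,\mu)\in E}\langle\mu,t\rangle$. This function is Lipschitz and nondecreasing. Since $\langle\lambda,s\rangle\ge\delta_\rho$, inequality (7) gives

$$\delta_\rho+cr^2\le\psi(t)+C\rho^{-2/\beta}. \tag{13}$$

Let $\alpha:=K(r+\rho^{-1/\beta})$, with a constant $K$ to be chosen. For large $\rho$, we have $\alpha<1$. Define $t'_l:=0$ if $I_l\cap A\ne\emptyset$, and $t'_l:=(1-\alpha)t_l$ otherwise.

Apply Lemma 4.2 to $t'$, with $\sigma_i:=\psi(t')$ for all $i\in A$. We have $\psi(t')\le\psi(t)\lesssim\rho^{-1/\beta}$. So the resulting point $x'$ satisfies $\|x'-\bar x\|\lesssim\rho^{-1/\beta}$, with a constant independent of $K$. For $i\in A$,

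$$P_i(x')=0\qquad\text{and}\qquad f_i(x')\le-\psi(t')+C\rho^{-2/\beta}.$$

For $i\notin A$, we have $\rho P_i(x')\le(1-\alpha)\rho P_i(x_\rho)\le-(1-\alpha)f_i(x_\rho)$. With $a_0$ as in the proof of Theorem 4.3, it follows that

$$f_i(x')+\rho P_i(x')\le f_i(x')-f_i(x_\rho)+\alpha f_i(x_\rho)\le(C-Ka_0)(r+\rho^{-1/\beta}).$$

For $K$ large, this is at most $-\psi(t')$. Hence $\delta_\rho\ge\psi(t')-C\rho^{-2/\beta}$.

Combining this with (13) and item 1 of Lemma 4.1, we get

$$r^2\lesssim\|t-t'\|+\rho^{-2/\beta}\lesssim(r/\rho)^{1/\beta}+r\rho^{-1/\beta}+\rho^{-2/\beta}.$$

Whichever term on the right is largest, $r\lesssim\rho^{-1/(2\beta-1)}$.

If $d=1$ and $T(A)\ne\emptyset$, Theorem 4.3 and (10) give

$$\rho^{-\eta_1}\lesssim\varepsilon_\rho\lesssim(r/\rho)^{1/\beta}+\rho^{-2/\beta}.$$

Since $\eta_1=2/(2\beta-1)<2/\beta$, we conclude that $r\gtrsim\rho^{1-\beta\eta_1}=\rho^{-1/(2\beta-1)}$. □

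### 4.2 Comparison with White's penalty

In White's penalty, every objective carries every constraint. With the max auxiliary function, this is the only pattern that always preserves the scalar estimate.

**Corollary 4.6.** *If all $w_{il}$ are positive, then $d=\infty$ for every problem satisfying (H1) or (H2). If some $w_{il}$ is zero, there is a problem in one variable, satisfying (H1), on which the method has order $1/\beta$.*

*Proof.* In the first case, every nonempty set covers every multiplier, so $T^2(M)=T(M)$. In the second, let $f_i(x)=-x$ and $g_l(x)=x$, and let all other components of $f$ and $g$ equal $-1$. Then $S=\{0\}$, $T(M)=\{i\}$ and $T(\{i\})=\emptyset$. Thus $d=1$. □

## 5 The iterates for linear problems

In this section $\beta=2$ and (H1) holds. By Theorem 4.3, the error in the optimal value is $O(\rho^{-1/2})$. If $S$ is not a singleton, however, this does not control the distance from the iterates to their limit.

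For $m=1$, the optimality condition of (3) is piecewise linear in $(x,1/\rho)$. So uniquely determined iterates are within $O(1/\rho)$ of their limit. With several objectives, the exponent can be exponentially small.

Let $m\ge5$ and $N:=m-3$. For $x\in\mathbb R^m$, impose $x_l\le0$ for $l=1,\dots,m-1$, and use the penalty (6). Define

$$a_1(x):=1-x_m,\qquad a_i(x):=x_{i-1}\quad(2\le i\le N),$$

$$a_{N+1}(x):=x_m,\qquad a_{N+2}(x):=1+x_{N+1}.$$

The objectives are

$$f_m(x):=-\tfrac12(x_N+x_{N+2}),\qquad f_i(x):=f_m(x)-a_i(x)\quad(i<m). \tag{14}$$

The variable $x_m$ divides a unit of slack between two chains of square roots. Its effect on the first chain has size $\rho^{-1+2^{-N}}$, and its effect on the second has size $\rho^{-1}$. The first chain wins, but only very slowly.

**Theorem 5.1.** *Problem (14) satisfies (H1). For $\rho\ge4^m$, subproblem (3) has a unique solution $x_\rho$. These solutions converge to the Pareto optimal point $0$, and*

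$$\|x_\rho\|\asymp\|f(x_\rho)-f(0)\|\asymp\rho^{-2^{4-m}}.$$

*Moreover, both norms exceed $1/2$ whenever*

$$4^m\le\rho<2^{(m-6)2^{m-3}}.$$

*Proof.* On $D$ we have $\max_if_i\ge f_m\ge0$. The maximum is zero exactly when $x_N=x_{N+2}=0$ and all $a_i(x)\ge0$. Hence

$$S=\{x: x_1=\dots=x_N=x_{N+2}=0,\ \ -1\le x_{N+1}\le0,\ \ 0\le x_m\le1\},$$

and (H1) holds. A feasible $x$ with $f(x)\le f(0)$ belongs to $S$. The components $f_1$ and $f_{N+2}$ then force $x=0$. So $0$ is Pareto optimal.

Put $c_i(x):=\rho(x_i)_+^2-a_i(x)$ for $i<m$. Then

$$F_\rho=f_m+\max\{0,c_1,\dots,c_{m-1}\}.$$

We first solve the convex program

$$\text{minimize } f_m(x)\quad\text{subject to}\quad c_i(x)\le0\quad(i<m). \tag{15}$$

Feasibility requires $y:=x_m\in[0,1]$. For fixed $y$, the unique best choice makes every constraint active:

$$x_i=\frac{(\rho(1-y))^{2^{-i}}}{\rho}\quad(i\le N),\qquad x_{N+1}=\sqrt{\frac y\rho},\qquad x_{N+2}=\sqrt{\frac{1+\sqrt{y/\rho}}{\rho}}. \tag{16}$$

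The sum $x_N+x_{N+2}$ is strictly concave in $y$, with slope $+\infty$ at $0$ and $-\infty$ at $1$. So (15) has a unique solution $\hat x$. Setting the derivative to zero and writing $\gamma:=2^{1-N}=2^{4-m}$, we find that $y=\hat x_m$ satisfies

$$(1-y)^{2-\gamma}=4\gamma^2\rho^\gamma\,y\,\big(1+\sqrt{y/\rho}\big). \tag{17}$$

Next we show that $\hat x$ is the only minimizer of $F_\rho$ when $\rho\ge4^m$. If $y\ge1/2$, then (17) gives

$$1-y\ge(1-y)^{2-\gamma}\ge2\gamma^2\ge4^{-m}.$$

Thus $\rho(1-y)\ge1$ in all cases. By (16), $\rho\hat x_i\ge1$ for $i\le N$ and for $i=N+2$.

Problem (15) has a Slater point: take $y=1/2$ and choose the other coordinates successively, small and positive. So it has multipliers $\nu_i\ge0$ at $\hat x$. The stationarity conditions include

$$2\rho\hat x_N\nu_N=\tfrac12,\qquad 2\rho\hat x_{N+2}\nu_{N+2}=\tfrac12,$$

$$2\rho\hat x_i\nu_i=\nu_{i+1}\quad(i<N),\qquad \nu_{N+1}=\nu_1.$$

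Hence $\nu_N,\nu_{N+2}\le1/4$, and $\nu_i\le\nu_{i+1}/2$ for $i<N$. It follows that $\sum_i\nu_i\le2\nu_N+\nu_{N+2}\le3/4$.

Since $\hat x$ minimizes the convex function $f_m+\sum_i\nu_ic_i$, we obtain

$$F_\rho(x)\ge f_m(\hat x)+\tfrac14\max\{0,c_1(x),\dots,c_{m-1}(x)\}\qquad\text{for all }x.$$

As $F_\rho(\hat x)=f_m(\hat x)$, every minimizer of $F_\rho$ is feasible for (15), and so equals $\hat x$.

By (17), $y\to0$ and $y\sim\rho^{-\gamma}/(4\gamma^2)$. The other coordinates in (16) are $O(\rho^{-1/2})$, and $\gamma\le1/2$. Also,

$$f_{N+1}(x_\rho)-f_{N+1}(0)=f_m(x_\rho)-y\le-y.$$

So both norms in the statement are at least $y$ and have order $\rho^{-\gamma}$.

Finally, if $y\le1/2$, then (17) gives $1/4\le4\gamma^2\rho^\gamma$. This is equivalent to $\rho\ge2^{(m-6)2^{m-3}}$. □

We now show that the worst exponent is no smaller than a single exponential in $m$. Three facts from algebraic geometry will be used.

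- A bounded semialgebraic function of $\rho$ has a limit at infinity. Its difference from the limit is eventually zero, or is asymptotic to $\kappa\rho^{-\gamma}$ with $\kappa\neq0$ and $\gamma>0$ [4].
- Bézout's inequality states that $\deg(X\cap Y)\le\deg X\cdot\deg Y$ for complex affine varieties. Here the degree is summed over the irreducible components [10].
- A polynomial map $\mathbb C^k\to\mathbb C^k$ with algebraically independent components has finite generic fibers. Their cardinality is the degree of the associated field extension [10].

**Theorem 5.2.** *Assume (H1) with $\beta=2$. Suppose that each $P_i$ is $h_i^2$ or $(h_i)_+^2$, where $h_i$ is affine and possibly zero. If (3) has a unique solution for all large $\rho$, then $x_\rho$ converges to some $x^*\in S$, and*

$$\|x_\rho-x^*\|\lesssim\rho^{-3^{-m}}.$$

*Proof.* The map $\rho\mapsto x_\rho$ is semialgebraic, and it is bounded by Lemma 4.1. So it has a limit $x^*$, which lies in $S$ because $F_\rho(x_\rho)\le0$. Fix a coordinate $j$ with $(x_\rho)_j-x_j^*\sim\kappa\rho^{-\gamma}$ and $\kappa\ne0$. We must show that $\gamma\ge3^{-m}$.

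*An algebraic relation.* A *pattern* consists of a nonempty set $I\subseteq M$ and a choice $\tilde h_i\in\{h_i,0\}$ for each $i\in I$. It defines a polynomial map

$$(\rho,x,\tau,\lambda_I)\longmapsto(\rho,b_I,v,v_0)$$

between complex spaces of the same dimension, by

$$\begin{aligned}
b_i&=f_i(x)+\rho\tilde h_i(x)^2-\tau\qquad(i\in I),\\
v&=\sum_{i\in I}\lambda_i\big(\nabla f_i+2\rho\tilde h_i(x)\nabla\tilde h_i\big),\\
v_0&=\sum_{i\in I}\lambda_i-1.
\end{aligned} \tag{18}$$

Fix $\rho$, and introduce new variables for $p_i=\tilde h_i(x)$, $p_i^2$ and $\lambda_ip_i$. A fiber of the map is then described by affine equations and by $|I|$ conditions of membership in the surface

$$W:=\{(p,p^2,\lambda,\lambda p):p,\lambda\in\mathbb C\}.$$

This surface has degree $3$, since eliminating $\lambda$ from two generic affine equations leaves a cubic in $p$. By Bézout's inequality, every finite fiber has at most $3^m$ points.

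Consequently, there is a nonzero polynomial $Q(\rho,b,v,v_0,X)$, of degree at most $3^m$ in $X$, which vanishes whenever (18) holds and $X=x_j$. Indeed, if the components of the map are algebraically dependent, take a relation among them. Otherwise, take the minimal polynomial of $x_j$ over the field that they generate, and clear denominators.

There are finitely many patterns. So we can fix a real vector $(b,v,v_0)\in\mathbb R^m\times\mathbb R^n\times\mathbb R$ at which none of these polynomials vanishes identically in $(\rho,X)$. For each pattern, let $Q_0(\rho,X)\neq0$ be the coefficient of the lowest power of $\zeta$ in $Q(\rho,\zeta b,\zeta v,\zeta v_0,X)$.

*Passage to the iterates.* Fix a large $\rho$. As $\zeta\downarrow0$, the convex functions

$$x\longmapsto(1+\zeta v_0)\max_i\{f_i(x)+\rho P_i(x)-\zeta b_i\}-\zeta\langle v,x\rangle$$

converge locally uniformly to $F_\rho$. Since $F_\rho$ has a unique minimizer, they have minimizers tending to $x_\rho$. The optimality conditions at these minimizers give (18), for some pattern, with left-hand side $\zeta(b_I,v,v_0)$.

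Take a sequence $\zeta\downarrow0$ along which the pattern is constant. Dividing the relation $Q=0$ by the lowest power of $\zeta$ and passing to the limit, we get $Q_0(\rho,(x_\rho)_j)=0$.

One of the finitely many polynomials $Q_0$ therefore vanishes in this way along a sequence $\rho\to\infty$. Write

$$Q_0(\rho,x_j^*+\xi)=\sum_{k,k'}C_{kk'}\rho^k\xi^{k'},\qquad 0\le k'\le3^m.$$

If the numbers $k-\gamma k'$ were distinct for all nonzero terms, one term would dominate at $\xi=(x_\rho)_j-x_j^*$, and the sum could not vanish. So two of them coincide. Thus $\gamma$ is a positive rational number with denominator at most $3^m$. □

Problem (14) satisfies the hypotheses of Theorem 5.2. For $m\ge5$, the worst exponent in this class therefore lies between $3^{-m}$ and $2^{4-m}$.

## 6 Other auxiliary functions and weaker assumptions

First consider

$$\Phi(u)=\max_j\{\langle a^j,u\rangle+\omega_j\},$$

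with finitely many nonzero vectors $a^j\ge0$ whose sum is positive. The corresponding subproblem is (3), with objectives $\langle a^j,f\rangle+\omega_j$ and weights $\sum_ia^j_iw_{il}$. So the results of Section 4 apply whenever these new data satisfy (H1) or (H2). If every $a^j$ is positive, as for the augmented Chebyshev function, the depth is infinite and the classical estimate holds.

On the other hand, when the objectives have a common descent direction at the limit, no auxiliary function can improve the classical order of the constraint violation.

**Proposition 6.1.** *Let $f$ and $g$ be $C^1$, let $\beta>1$, and let $\Phi$ satisfy $\Phi(u)<\Phi(u')$ whenever $u_i<u_i'$ for all $i$. Suppose that $x^k$ minimizes $\Phi(f+\rho_kP)$ on $V$, and that $x^k\to\bar x\in D\cap\operatorname{int}V$. If some $z$ satisfies $\langle\nabla f_i(\bar x),z\rangle<0$ for all $i$, then*

$$\|g(x^k)_+\|\ge c\,\rho_k^{-1/(\beta-1)}\qquad\text{for large }k.$$

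*Proof.* A small step along $z$ cannot decrease all the penalized objectives at $x^k$. So, for some $i$,

$$\rho_k\langle\nabla P_i(x^k),z\rangle\ge-\langle\nabla f_i(x^k),z\rangle\ge c.$$

It remains to note that $\|\nabla P_i(x)\|\le C\|g(x)_+\|^{\beta-1}$ near $\bar x$. □

The last two examples, both with $\beta=2$, mark the limits of Theorem 4.3. The first shows that the set of orders is no longer discrete for general auxiliary functions.

**Example 6.2.** Let $f(x)=(-1,-x)$, $g(x)=x$ and $P(x)=(x_+^2,0)$. For $\kappa>1$, take

$$\Phi(u):=\max\{u_1,u_2\}+(u_1+1)_+^\kappa.$$

This function is convex, and it is of weak type in the sense of [7]. The penalized objective is at least $-x+(\rho x_+^2)^\kappa$. This lower bound has the unique minimizer $x=(2\kappa\rho^\kappa)^{-1/(2\kappa-1)}$. At that point $\rho x^2\to0$, so the bound is attained for large $\rho$. Both errors are constant multiples of $x$. The order is thus $\kappa/(2\kappa-1)$, which can be any number in $(1/2,1)$.

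The second example shows that quadratic growth cannot replace the second-order condition at every multiplier.

**Example 6.3.** Let $\Phi$ be the maximum and let $\kappa>2$. For $(y,z)\in\mathbb R^2$, take

$$f(y,z)=(-1,\ y^2-z,\ -|y|^\kappa),\qquad g(y,z)=z,\qquad P(y,z)=(z_+^2,0,0).$$

On $D$ we have $\max_if_i\ge y^2+|z|$, so quadratic growth holds near the origin. If $F_\rho(y,z)\le0$, then $y^2\le z\le\rho^{-1/2}$. Hence $\varepsilon_\rho\le\rho^{-\kappa/4}$. The choice $z=\rho^{-1/2}/2$, $y^2=z/2$ gives $\delta_\rho\gtrsim\rho^{-\kappa/4}$. The order is $\kappa/4$, which can be any number greater than $1/2$.

## 7 Final remarks

The freedom to distribute the constraints among the objectives costs nothing in the qualitative theory of [7], but it changes the rates. Under (H1) or (H2), with the max auxiliary function, the loss in the optimal value is determined by the chain (5). It can be avoided by letting every objective carry every constraint. It can also be avoided by using a convex piecewise affine auxiliary function with positive coefficients, provided that the transformed problem satisfies the same hypotheses.

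Two questions remain open. Theorems 5.1 and 5.2 place the base of the worst exponent between $2$ and $3$, but do not determine it. Also, our classification for smooth problems needs $\beta\ge2$. For $1\le\beta<2$, the curvature term $\rho^{-2/\beta}$ in (7) can no longer be absorbed, and further orders may appear.
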